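\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cJ{{\mathcal J}}
\def\one{{\bf 1}}
\def\dd{\,\mathrm{d}}

\title{The M\'ezard-Parisi equation for matroid-constrained matchings in pseudo-dimension $d>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the random assignment problem in which the matched vertices on each side must form a base of a given matroid or integer polymatroid. Edges have independent endpoints and Poisson costs of pseudo-dimension $d>0$. For any two sequences of matroids of rank $n$ that satisfy a uniform spread condition and whose expected rank functions converge, we prove that the optimal cost divided by $n$ has a limit. It is the value of a convex transport problem on the unit square. It is also given by a M\'ezard-Parisi equation built from the two rank functions, whose monotone solution exists and is unique up to a shift. For the maximum-weight version, with bounded weights and $O(n)$ edges, a formula of the same kind holds for all loopless matroids, with an error $O(n^{-1/5})$ that does not depend on them. No local or tree-like structure is assumed.
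\end{abstract}

\section{Introduction}
Give the edges of $K_{n,n}$ independent non-negative costs whose distribution function behaves like $x^d$ near zero, and let $M_n$ be the cost of the cheapest perfect matching. The exponent $d>0$ is called the \emph{pseudo-dimension}. M\'ezard and Parisi \cite{MePa85} predicted that $n^{1/d-1}M_n$ tends to $-d\int_\R f\ln f$, where
\begin{equation}\label{MP}
f(x)=\exp\left(-\int_{-x}^{\infty}d(x+y)^{d-1}f(y)\dd y\right).
\end{equation}
Aldous \cite{Al01} settled the case $d=1$. Working with a truncated equation, W\"astlund \cite{Wa12} proved that the limit exists for $d\geq1$, and Larsson \cite{La21} did so for $d<1$. Salez \cite{Sa15} showed that for $d>1$, equation (\ref{MP}) has exactly one solution and does give the limit. Recent work has turned to fluctuations \cite{Mo26}, positive temperature \cite{Sh26} and other tree-like graphs \cite{KaLi26}.

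In combinatorial optimization, matching is the first case of weighted matroid intersection \cite{Ed70}. The bipartite form of that problem is the \emph{independent assignment problem} \cite{IrTo76}: the endpoints chosen on each side must be independent in a matroid. The proofs in \cite{Wa12,La21} rest on a recursion along a limiting tree. A general matroid offers no such recursion, since independence may be a global property. We show that the M\'ezard-Parisi prediction holds nonetheless, and that each matroid enters it through a single function of one variable.

\paragraph{The constraints.}
A \emph{polymatroid} on a finite set $A$ is a finite, downward closed family $\cA\subset\N^A$ with the following property: if $\alpha,\alpha'\in\cA$ and $|\alpha|<|\alpha'|$, then $\alpha+\one_a\in\cA$ for some $a$ with $\alpha_a<\alpha'_a$. Here $|\alpha|=\sum_a\alpha_a$, and the rank of $\cA$ is the largest value of $|\alpha|$. Matroids are the case $\cA\subset\{0,1\}^A$. We always assume that there are no loops, that is, $\one_a\in\cA$ for all $a\in A$.

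A finite set of items with labels in $A$ is \emph{independent} if its vector of label counts lies in $\cA$. Any collection of labelled items becomes a matroid in this way, and so has a rank. A label is \emph{spanned} by the collection if one more item with that label would not raise the rank.

Fix an integer $n\geq1$ and a probability measure $\mu$ on $A$. Let items arrive at the times of a Poisson process of rate $n$, with independent labels of law $\mu$. The \emph{spanning time} $T_A$ is the first time at which they span a further independent label of law $\mu$. The rank increases exactly when an unspanned label arrives, so
\begin{equation}\label{rho}
\rho_A(t):=\frac1n\,\EE[\textrm{rank at time }t]=\EE[\min(T_A,t)].
\end{equation}
The \emph{profile} of $T_A$ is the non-increasing function $\tau_A\colon(0,1)\to[0,\infty)$ whose law under Lebesgue measure is that of $T_A$.

When $\cA$ has rank $n$, we call $(\cA,\mu)$ \emph{$K$-spread} if, for every $j$, every collection of rank $n-j$ leaves unspanned a set of labels of measure at least $j/(Kn)$. This holds with $K=1$ if $\mu$ is uniform and the automorphisms of $\cA$ act transitively on $A$. Indeed, a base has at least $j$ items with unspanned labels, and one can average over its images.

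\paragraph{The problem.}
Let $(\cB,\nu)$ be a second such pair, on a set $B$. \emph{Edges} are the points $(a,b,x)$ of a Poisson process on $A\times B\times[0,\infty)$ with intensity
$$n\,\mu\otimes\nu\otimes d\,x^{d-1}\mathrm{d}x,$$
and $x$ is the cost of the edge. A set of edges is \emph{feasible} if it is independent both for its $A$-labels and for its $B$-labels. When both ranks equal $n$, we let $C_n$ be the least total cost of a feasible set of $n$ edges.

\begin{theorem}\label{th:limit}
Fix $d>0$ and $K<\infty$. For each $n$, let $(\cA_n,\mu_n)$ and $(\cB_n,\nu_n)$ be $K$-spread and of rank $n$. Assume that their spanning times converge in law to $T_A$ and $T_B$ (equivalently, that the functions (\ref{rho}) converge pointwise), and let $\tau_A,\tau_B$ be the limiting profiles. Then $C_n/n$ converges in $L^1$ to
\begin{equation}\label{primal}
m:=\min_\pi\ \frac{d}{d+1}\int_0^1\!\!\int_0^1\pi(s,s')^{1+1/d}\dd s\dd s',
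\end{equation}
where $\pi$ ranges over the non-negative functions with marginals
\begin{equation}\label{marg}
\int_0^1\pi(s,s')\dd s'=\tau_A(s),\qquad \int_0^1\pi(s,s')\dd s=\tau_B(s')\qquad\textrm{a.e.}
\end{equation}
\end{theorem}

The limits $T_A,T_B$ have mean $1$ and exponential tails (Lemma \ref{lm:death}), so the next result applies to them.

\begin{theorem}\label{th:cavity}
Let $d>0$, and let $T_A,T_B\geq0$ have mean $1$ and a finite moment of order $1+1/d$. The cavity equations
\begin{equation}\label{cavity}
\begin{aligned}
G(x)&=\int_{-x}^\infty d(x+y)^{d-1}\,\PP\big(T_B>H(y)\big)\dd y,\\
H(x)&=\int_{-x}^\infty d(x+y)^{d-1}\,\PP\big(T_A>G(y)\big)\dd y
\end{aligned}
\end{equation}
have a solution in non-decreasing functions $G,H\colon\R\to[0,\infty)$. It is unique up to the shifts $(G(\cdot+h),H(\cdot-h))$, $h\in\R$. The minimum in (\ref{primal}) is attained, and
$$m=d\int_\R G(x)\,\PP\big(T_A>G(x)\big)\dd x.$$
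\end{theorem}

The main step is the following finite-size formula. It needs no spread condition, no convergence, and no relation between $n$ and the ranks.

\begin{theorem}\label{th:finite}
Let $n\geq1$, let $(\cA,\mu)$ and $(\cB,\nu)$ be arbitrary, and let $\kappa$ be any measure of finite mass $c$ on $(0,1]$. Let the edges $(a,b,w)$ form a Poisson process with intensity $n\,\mu\otimes\nu\otimes\kappa$, and let $W$ be the largest total weight $\sum w$ of a feasible set. Put $\Phi(z)=\int(w-z)_+\kappa(\mathrm{d}w)$ and
$$\cD(u,v)=\int_0^1\tau_Au+\int_0^1\tau_Bv+\int_0^1\!\!\int_0^1\Phi\big(u(s)+v(s')\big)\dd s\dd s'.$$
Then, the infimum being over measurable $u,v\colon(0,1)\to[0,1]$,
$$\EE\left|\frac Wn-\inf\cD\right|\leq10\,(1+c)^2\,n^{-1/5}.$$
\end{theorem}

\paragraph{Remark 1.}
Any two of the following constraints can be combined in Theorem \ref{th:limit}. In each case $\mu$ is uniform and $K=1$.
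\begin{itemize}
\item Each of $n$ vertices is used once. Then $T_A$ is a standard exponential variable.
\item Each of $n/k$ vertices is used $k$ times, for $n$ a multiple of $k$. Then $kT_A$ has the Gamma$(k)$ law. With $k=2$ on both sides, (\ref{cavity}) is the Krauth-M\'ezard equation \cite{KrMe89}, up to scaling.
\item The labels form a spanning tree of $K_{n+1}$. In the limit, $\PP(T_A\leq t)=\theta(2t)^2$, where $\theta(t)$ is the survival probability of a Poisson$(t)$ branching process. Paired with the first constraint, this is a Poissonized minimum rainbow spanning tree; compare the questions in \cite{BDFP25}.
\item The labels form a basis of $\mathbb F_2^n$ made of vectors with three non-zero entries. Here $\rho_A$ converges by \cite{CFP19}.
\end{itemize}
With the first constraint on both sides, $C_n=n^{1/d}M_n$ for costs with tail $e^{-x^d}$. By symmetry, exactly one solution of (\ref{cavity}) has $G=H$, and $f=e^{-G}$ is then the unique non-increasing solution of (\ref{MP}). This recovers the uniqueness theorem of \cite{Sa15} and covers the range $d<1$, about which that paper asks. For $d=1$, the minimizer in (\ref{primal}) is $\big(\ln\frac{1-s}{s}+\ln\frac{1-s'}{s'}\big)_+$, and $m=\zeta(2)$.

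\paragraph{Remark 2.}
For $d=1$, the memoryless property gives exact expectations for many flow problems, through W\"astlund's two-dimensional urn process \cite{Wa10}. To our recollection, a version with matroid constraints appears in his manuscript \cite{Wa06}, and we claim no novelty for the value of $m$ at $d=1$. We know of no earlier result for general matroids when $d\neq1$, or for a general weight measure $\kappa$.

Several ideas below are borrowed. Section 3 uses the adaptive form \cite{BaMa19,BMM17} of Guerra's interpolation \cite{Gu03}. Lemma \ref{lm:nest} is a relative of the nesting lemma of \cite{BCR02}, and the small perturbation in Section 2 is in the spirit of \cite{Mo08}. Section 4 adapts to matroids the expansion arguments of \cite{Ta95,FrSo07}. Section 5 keeps the compactness step of \cite{Sa15}, but replaces its sliding argument by convexity in quantile coordinates, as in \cite{Mc97}.

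\paragraph{Remark 3.}
Theorem \ref{th:limit} needs some condition such as spread. A label of tiny probability that belongs to every base can make $C_n$ arbitrarily large without changing the limit $T_A$. We also use throughout that the two labels of an edge are independent. Non-bipartite problems and intersections of three matroids are not covered.

\paragraph{}
Section 2 shows that the price of a random edge is nearly a sum of two independent prices, one for each endpoint. Section 3 deduces Theorem \ref{th:finite}, which solves the problem when each missing edge is charged a penalty $\lambda<\infty$. Section 4 controls the limit $\lambda\to\infty$ uniformly in $n$. Section 5 solves the cavity equations and concludes.

\section{Marginal prices}
In this section and the next, $n$, $(\cA,\mu)$ and $(\cB,\nu)$ are arbitrary. We enlarge the model by allowing three kinds of \emph{items}, all with weights in $(0,1]$: edges, $A$-half-edges and $B$-half-edges. A half-edge has a label on one side only and is unconstrained on the other. Some $A$-half-edges are marked as \emph{probes}.

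Let $\omega$ be a finite set of items. For $\alpha\in\cA$ and $\beta\in\cB$, let $W(\omega;\alpha,\beta)$ be the largest weight of a subset of $\omega$ whose label counts, increased by $\alpha$ and $\beta$, lie in $\cA$ and $\cB$. We think of $(\alpha,\beta)$ as reserved capacity, and write $W(\omega)=W(\omega;0,0)$. Define the prices
\begin{gather*}
u_a=W(\omega)-W(\omega;\one_a,0),\qquad v_b=W(\omega)-W(\omega;0,\one_b),\\
u_a^b=W(\omega;0,\one_b)-W(\omega;\one_a,\one_b).
\end{gather*}
They lie in $[0,1]$, because room for one label can be made by deleting at most one item. Inserting a new item of weight $w$ increases $W(\omega)$ by
\begin{equation}\label{gains}
(w-u_a)_+,\qquad(w-v_b)_+\qquad\textrm{or}\qquad(w-u_a^b-v_b)_+,
\end{equation}
according to whether its labels are $a$ alone, $b$ alone, or both.

\begin{lemma}\label{lm:nest}
Assume that for each $(\alpha,\beta)$, all optimal subsets use the same set $P(\alpha,\beta)$ of probes. If $\alpha+\one_a\in\cA$, then $P(\alpha,\beta)$ and $P(\alpha+\one_a,\beta)$ differ by at most one element. The same holds when $\beta$ is increased by one unit.
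\end{lemma}
\begin{proof}
Let $I$ be a finite set. A function $\varphi\colon\Z^I\to\R\cup\{-\infty\}$ with finite non-empty domain is \emph{M$^\natural$-concave} if, for all $x,y$ in the domain and all $i$ with $x_i>y_i$,
\begin{equation}\label{exch}
\varphi(x)+\varphi(y)\leq\varphi(x-\one_i+e)+\varphi(y+\one_i-e)
\end{equation}
holds either with $e=0$ or with $e=\one_j$ for some $j$ such that $x_j<y_j$. We use three facts from \cite[Chapters 4 and 6]{Mu03}. The function equal to $0$ on a polymatroid and to $-\infty$ elsewhere is M$^\natural$-concave. The class is stable under $x\mapsto-x$. It is also stable under the sup-convolution $x\mapsto\max_y\{\varphi_1(y)+\varphi_2(x-y)\}$.

Take for $I$ the disjoint union of $A$, $B$ and the set of probes. To an item $z$ attach a vector $\delta_z$, equal to $\one_b-\one_a$ for an edge, $\one_b$ for a $B$-half-edge, $\one_z-\one_a$ for a probe, and $-\one_a$ for any other $A$-half-edge. The function equal to $0$ at the origin, to the weight of $z$ at $\delta_z$, and to $-\infty$ elsewhere satisfies (\ref{exch}). Let $\varphi$ be the sup-convolution of all these functions with those of $\cA$ and $-\cB$, embedded in $\Z^I$. Then $\varphi$ is M$^\natural$-concave. Moreover, $\varphi(\alpha,-\beta,\one_Q)$ is the best weight available under the reservation $(\alpha,\beta)$ when the set of probes used is exactly $Q$.

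Let $Q=P(\alpha,\beta)$ and $Q'=P(\alpha+\one_a,\beta)$. Apply (\ref{exch}) to $x=(\alpha+\one_a,-\beta,\one_{Q'})$, $y=(\alpha,-\beta,\one_Q)$ and $i=a$. The vector $e$ is zero or a unit vector in a probe coordinate. The two points on the right therefore correspond to the same two reservations, and both must be optimal. By uniqueness, $\one_Q=\one_{Q'}+e$. For $\beta$, take $x=(\alpha,-\beta,\one_Q)$, $y=(\alpha,-\beta-\one_b,\one_{P(\alpha,\beta+\one_b)})$ and $i=b$.
\end{proof}

We need three standard formulas for a Poisson process $\omega$ of finite intensity $\Lambda$; see \cite{La16}. Write $D_zF=F(\omega+z)-F(\omega)$. For $F$ square integrable and $\chi(z)=\chi(z,\omega)$ bounded, set $\delta(\chi)=\sum_{z\in\omega}\chi(z,\omega-z)-\int\chi(z,\omega)\Lambda(\mathrm{d}z)$. Then
\begin{align}
\EE\,\delta(\chi)&=0,\label{mecke}\\
\mathrm{Var}\,F&\leq\EE\int(D_zF)^2\Lambda(\mathrm{d}z),\label{poinc}\\
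\EE\,\delta(\chi)^2&=\EE\int\chi(z)^2\Lambda(\mathrm{d}z)+\EE\iint D_{z'}\chi(z)\,D_z\chi(z')\,\Lambda(\mathrm{d}z)\Lambda(\mathrm{d}z').\label{isom}
\end{align}

\begin{proposition}[Decoupling]\label{pr:dec}
Let $\varepsilon=n^{-1/5}$ and $M\geq1$. Let $\omega$ be a Poisson process of items with total intensity at most $Mn$, in which the probes have intensity $\varepsilon n\,\mu\otimes\mathrm{Leb}_{(0,1]}$. Let $(a,b)$ have law $\mu\otimes\nu$, independently of $\omega$. Let $U$ and $V$ be independent variables distributed as $u_a$ and $v_b$. Then for all $w\in[0,1]$,
$$\big|\EE(w-u_a^b-v_b)_+-\EE(w-U-V)_+\big|\leq5M^{1/3}n^{-1/5}.$$
\end{proposition}
\begin{proof}
Probe weights are independent and diffuse. Hence the hypothesis of Lemma \ref{lm:nest} holds almost surely, and still holds after the insertion of $\Lambda$-almost any item $z$. An optimal subset of $\omega+z$ either avoids $z$, or consists of $z$ and an optimal subset of $\omega$ with the labels of $z$ reserved. So inserting a half-edge changes the status (used or unused) of at most one old probe, and inserting an edge changes that of at most two.

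Almost surely, a probe $z=(a,w')$ of $\omega$ is used if and only if $w'>u_a(\omega-z)$. It is used under the reservation $(0,\one_b)$ if and only if $w'>u_a^b(\omega-z)$. By (\ref{mecke}) and Lemma \ref{lm:nest}, for every $b$,
\begin{equation}\label{add}
\varepsilon n\,\EE\int|u_a-u_a^b|\,\mu(\mathrm{d}a)=\EE\big|P(0,0)\,\triangle\,P(0,\one_b)\big|\leq1.
\end{equation}

We next show that the random function
$$\gamma(y)=\int(y-u_a)_+\,\mu(\mathrm{d}a),\qquad y\leq1,$$
is close to its mean. Fix $y\in[0,1]$, and let $N$ count the used probes of weight at most $y$. Since $|D_zN|\leq2$, inequality (\ref{poinc}) gives $\mathrm{Var}\,N\leq4Mn$.

Let $\chi(z,\omega)=\one\{u_a(\omega)<w'\leq y\}$ if $z=(a,w')$ is a probe, and $\chi=0$ otherwise. Then $\delta(\chi)=N-\varepsilon n\gamma(y)$. The first term in (\ref{isom}) is at most $\varepsilon n$. In the second, only probes $z,z'$ contribute, and $|D_{z'}\chi(z)|\leq1$. By (\ref{mecke}), $\EE\int|D_z\chi(z')|\Lambda(\mathrm{d}z')$ is at most the expected number of old probes whose status is changed by inserting $z$, hence at most $1$. Thus $\EE\,\delta(\chi)^2\leq2\varepsilon n$, and
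$$\mathrm{Var}\,\gamma(y)\leq\left(\frac{2\sqrt{Mn}+\sqrt{2\varepsilon n}}{\varepsilon n}\right)^2\leq\frac{16M}{\varepsilon^2n}.$$
The function $\gamma-\EE\gamma$ is $1$-Lipschitz and vanishes for $y\leq0$. Consequently $\sup|\gamma-\EE\gamma|^3\leq3\int_0^1(\gamma-\EE\gamma)^2$, and
\begin{equation}\label{conc}
\EE\sup_{y\leq1}|\gamma(y)-\EE\gamma(y)|\leq\left(\frac{48M}{\varepsilon^2n}\right)^{1/3}\leq4M^{1/3}n^{-1/5}.
\end{equation}

By (\ref{add}), $\EE(w-u_a^b-v_b)_+$ is within $n^{-4/5}$ of $\EE\gamma(w-v_b)$. Replacing $\gamma$ by its mean $y\mapsto\EE(y-U)_+$ turns the latter into $\EE(w-U-V)_+$, with the error (\ref{conc}).
\end{proof}

\section{The truncated problem $(\lambda<\infty)$}
We now prove Theorem \ref{th:finite} by gradually trading edges for half-edges. Call \emph{rate} a non-increasing function $g\colon[0,1)\to[0,c]$. It agrees almost everywhere with the tail $y\mapsto\kappa_g((y,1])$ of a measure $\kappa_g$ on $(0,1]$ of mass at most $c$. For a $[0,1]$-valued random variable $X$, put
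$$\langle g,X\rangle=\EE\int_X^1g(y)\dd y=\int\EE(w-X)_+\,\kappa_g(\mathrm{d}w),\qquad(\Gamma X)(y)=\EE\,\kappa\big((y+X,1]\big).$$
Then $\Gamma X$ is a rate, and for independent $X,Y$,
\begin{equation}\label{sym}
\langle\Gamma X,Y\rangle=\EE\,\Phi(X+Y)=\langle\Gamma Y,X\rangle.
\end{equation}
Functions $u\colon(0,1)\to[0,1]$ are regarded as random variables under Lebesgue measure.

Suppose first that there are only $A$-half-edges, with intensity $n\,\mu\otimes\kappa_g$. By the greedy algorithm, the optimal weight is the integral over $y\in(0,1)$ of the rank of the items heavier than $y$. By (\ref{rho}), its mean is $n\Psi_A(g)$, where
\begin{equation}\label{Psi}
\Psi_A(g)=\int_0^1\!\!\int_0^1\min\big(g(y),\tau_A(s)\big)\dd y\dd s=\min_{u\colon(0,1)\to[0,1]}\left\{\int_0^1\tau_Au+\langle g,u\rangle\right\}.
\end{equation}
The minimum is attained by taking $u(s)$ where $g$ crosses the level $\tau_A(s)$. Note that $\Psi_A$ is concave. We define $\Psi_B$ in the same way.

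Fix an integer $N$ and rates $g_k,h_k$ for $0\leq k<N$. For $\sigma\in[0,1]$, let $\omega_\sigma$ be the Poisson process made of
\begin{itemize}
\item probes, as in Proposition \ref{pr:dec};
\item edges, with intensity $(1-\sigma)n\,\mu\otimes\nu\otimes\kappa$;
\item further $A$-half-edges, with intensity $n\,\mu\otimes\int_0^\sigma\kappa_{g_{\lfloor Nr\rfloor}}\dd r$;
\item $B$-half-edges, with intensity $n\,\nu\otimes\int_0^\sigma\kappa_{h_{\lfloor Nr\rfloor}}\dd r$.
\end{itemize}
Its total intensity is at most $(2c+1)n$. Let $U_k,V_k$ be the independent variables that Proposition \ref{pr:dec} associates with $\omega_{k/N}$. Their laws depend only on the rates with indices below $k$. We are therefore free to choose $g_k$ and $h_k$ in terms of these laws. A bar will denote the average over $0\leq k<N$.

\begin{lemma}[Sum rule]\label{lm:sum}
Whatever the rates,
$$\frac{\EE W}{n}=\Psi_A(\bar g)+\Psi_B(\bar h)+\frac1N\sum_{k=0}^{N-1}\Big(\EE\,\Phi(U_k+V_k)-\langle g_k,U_k\rangle-\langle h_k,V_k\rangle\Big)+\eta,$$
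where $|\eta|\leq\big(1+5c(2c+1)^{1/3}\big)n^{-1/5}+O(1/N)$. The implicit constant depends only on $n$ and $c$.
\end{lemma}
\begin{proof}
Let $F(\sigma)=\EE W(\omega_\sigma)/n$. The probes add between $0$ and $\varepsilon$ to $F$. Without them, $F(0)$ would be $\EE W/n$ and $F(1)$ would be $\Psi_A(\bar g)+\Psi_B(\bar h)$.

On $(k/N,(k+1)/N)$ the intensity is affine in $\sigma$. Differentiating the Poisson expectation and using (\ref{gains}), we get
\begin{align*}
F'(\sigma)={}&\int\EE(w-u_a)_+\,\kappa_{g_k}(\mathrm{d}w)+\int\EE(w-v_b)_+\,\kappa_{h_k}(\mathrm{d}w)\\
&-\int\EE(w-u_a^b-v_b)_+\,\kappa(\mathrm{d}w),
\end{align*}
where the prices are those of $\omega_\sigma$. The laws of $\omega_\sigma$ and $\omega_{k/N}$ are within $3cn/N$ in total variation, so we may use the prices of $\omega_{k/N}$ at the cost of $O(1/N)$. The first two terms then become $\langle g_k,U_k\rangle$ and $\langle h_k,V_k\rangle$. By Proposition \ref{pr:dec}, the last integral is within $5c(2c+1)^{1/3}n^{-1/5}$ of $\EE\,\Phi(U_k+V_k)$. It remains to integrate over $\sigma$.
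\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
\emph{Upper bound.} Fix $u,v$, and choose $g_k=\Gamma v$ and $h_k=\Gamma U_k$. By (\ref{sym}), the $k$-th summand in Lemma \ref{lm:sum} equals $-\langle h_k,v\rangle$. By (\ref{Psi}),
$$\Psi_A(\bar g)\leq\int_0^1\tau_Au+\langle\Gamma v,u\rangle,\qquad\Psi_B(\bar h)\leq\int_0^1\tau_Bv+\langle\bar h,v\rangle.$$
Adding up, we find $\EE W/n\leq\cD(u,v)+\eta$.

\emph{Lower bound.} Let $\tau=\min(\tau_B,c)$, extended by $\tau(0)=c$ and $\tau(1)=0$. Choose
$$g_k=\Gamma V_k,\qquad h_k(y)=\tau\big(\PP(V_k\leq y)\big).$$
The $k$-th summand now equals $-\langle h_k,V_k\rangle$. Let $v_k(s)=\inf\{y:\PP(V_k\leq y)\geq s\}$, which has the law of $V_k$. We have $h_k(y)\geq\tau(s)$ when $y<v_k(s)$, and $h_k(y)\leq\tau(s)$ otherwise. Since $h_k\leq c$, the first expression in (\ref{Psi}) gives
$$\Psi_B(h_k)=\int_0^1\tau v_k+\langle h_k,V_k\rangle.$$
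The concavity of $\Psi_A$ and $\Psi_B$ now yields
$$\frac{\EE W}{n}\geq\frac1N\sum_{k=0}^{N-1}\left(\Psi_A(\Gamma v_k)+\int_0^1\tau v_k\right)+\eta.$$
By (\ref{Psi}), the $k$-th term here equals $\int\tau_Au+\int\tau v_k+\iint\Phi(u+v_k)$ for some $u$. As $\Phi$ is $c$-Lipschitz, this does not increase if we set $v_k$ to zero on $\{\tau_B>c\}$. After that change it is a value of $\cD$. Hence $\EE W/n\geq\inf\cD+\eta$.

Let $N\to\infty$ in both bounds. Finally, $\mathrm{Var}\,W\leq cn$ by (\ref{poinc}), and $1+5c(2c+1)^{1/3}+\sqrt c\leq10(1+c)^2$.
\end{proof}

\section{Uniform control of the deficiency $(\lambda\to\infty)$}
We return to costs of pseudo-dimension $d$, and assume that both sides are $K$-spread and of rank $n$. The \emph{corank} of a collection is $n$ minus its rank.

\begin{lemma}\label{lm:death}
In the arrival process that defines $T_A$, the corank at time $t$ is stochastically dominated by a Binomial$(n,e^{-t/K})$ variable. In particular, $\EE T_A=1$ and $\EE(T_A-t)_+\leq e^{-t/K}$.
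\end{lemma}
\begin{proof}
When the corank is $j$, it drops by one at rate at least $j/K$. It is therefore dominated by the number of survivors among $n$ individuals that die independently at rate $1/K$. The last two claims follow from (\ref{rho}).
\end{proof}

For $\lambda>0$, define
$$C_n(\lambda)=\min_{S\textrm{ feasible}}\big\{\mathrm{cost}(S)+\lambda(n-|S|)\big\},$$
and let the \emph{deficiency} $D(\lambda)$ be the largest value of $n-|S|$ among the minimizers. By Lemma \ref{lm:death}, the supports of $\mu$ and $\nu$ contain bases, so a feasible set of size $n$ exists almost surely. The function $C_n(\cdot)$ is concave and piecewise linear, has slope $D(\lambda)$ almost everywhere, and equals $C_n$ for large $\lambda$. Thus
\begin{equation}\label{slope}
C_n-C_n(\lambda)=\int_\lambda^\infty D(\lambda')\dd\lambda'.
\end{equation}

\begin{proposition}[Uniform bound]\label{pr:tail}
The quantity $\EE[C_n-C_n(\lambda)]/n$ is bounded by a function of $(\lambda,K,d)$ alone, which tends to $0$ as $\lambda\to\infty$.
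\end{proposition}
\begin{proof}
\emph{An expansion property.} Let $\ell$ be large in terms of $K$. For $1\leq j\leq n$, put $L_j=\ell\ln(en/j)$, and let $\Pi_j$ be the set of edges of cost at most $x_j:=L_j^{1/d}$. Consider the following bad event. There is $J\subset\Pi_j$ with $|J|\leq\min(2j,3n/4)$ such that the edges of $\Pi_j\setminus J$ whose $B$-label is not spanned by $J$ have $A$-rank at most $n-j$.

Any such $J$ leaves unspanned a set of $B$-labels of measure at least $1/(4K)$. The $A$-labels of the edges with $B$-label in a fixed set of that measure form the arrival process of Lemma \ref{lm:death}, run for a time at least $L_j/(4K)$. By the multivariate form of (\ref{mecke}), the bad event has probability at most
$$\sum_{k\leq2j}\frac{(nL_j)^k}{k!}\binom nje^{-jL_j/(4K^2)}\leq\left[\left(\frac{en}{j}\right)^3L_j^2\,e^{-L_j/(4K^2)}\right]^j\leq e^{-j\ell/(8K^2)}.$$
Sum over $j$, and do the same with $A$ and $B$ exchanged. With probability at least $1-4e^{-\ell/(8K^2)}$, no bad event occurs. We assume this from now on.

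\emph{Weight splitting.} Give each edge $e$ of cost $x_e<\lambda$ the weight $w_e=\lambda-x_e$, and discard the others. The minimizer $S$ that defines $D=D(\lambda)$ is a feasible set of maximum weight. By the weight-splitting theorem \cite{Ed70,Fr81}, we can write $w=w^A+w^B$ in such a way that $S$ has maximum $w^A$-weight among the $A$-independent sets, and maximum $w^B$-weight among the $B$-independent sets. By the greedy algorithm, $S$ contains an $A$-basis of $\{w^A>y\}$ for each $y\geq0$, and of $\{w^A\geq y\}$ for each $y>0$. The same holds for $B$.

Suppose that $y\geq0$ and $1\leq j\leq n$ satisfy $y+x_j<\lambda$ and
\begin{equation}\label{Pjy}
\textrm{the $A$-rank of }\{w^A>y\}\textrm{ is at most }n-j.
\end{equation}
The set $X=\Pi_j\cap\{w^A\leq y\}$ has $B$-rank greater than $\min(2j,3n/4)$. Otherwise a $B$-basis $J$ of $X$ would witness the bad event. On $X$ we have $w^B\geq\lambda-x_j-y>0$. Therefore
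\begin{equation}\label{many}
\#\{e\in S:w^B_e\geq\lambda-y-x_j\}>\min(2j,3n/4).
\end{equation}
The edges counted here have $w^A\leq y+x_j$, because $w\leq\lambda$. So if $2j<3n/4$, then (\ref{Pjy}) also holds for the pair $(2j,y+x_j)$.

\emph{Iteration.} Assume $D\geq1$. Then (\ref{Pjy}) holds for $(j,y)=(D,0)$. Let $y_*$ be the sum of $x_j$ over $j=D,2D,4D,\ldots$, stopping at the first $j$ with $2j\geq3n/4$. There are at most $2\ln(en/D)$ terms, so
$$y_*\leq2\ell^{1/d}\ln(en/D)^{1+1/d}.$$
If $y_*<\lambda$, repeated use of (\ref{many}) shows that more than $3n/4$ edges of $S$ have $w^B\geq\lambda-y_*$. By symmetry, more than $3n/4$ have $w^A\geq\lambda-y_*$. Some edge has both properties, whence $\lambda\geq2\lambda-2y_*$. Thus $\lambda\leq2y_*$ in all cases.

Taking $\ell=\lambda^{d/2}$, we conclude that for $\lambda$ large in terms of $K$ and $d$,
$$\frac{\EE D(\lambda)}{n}\leq4\exp\left(-\frac{\lambda^{d/2}}{8K^2}\right)+\exp\left(1-\big(\sqrt\lambda/4\big)^{d/(d+1)}\right).$$
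This is integrable at infinity, and (\ref{slope}) finishes the proof.
\end{proof}

\section{The un-truncated problem $(\lambda=\infty)$}
Let $T_A,T_B$ be as in Theorem \ref{th:cavity}, so that $\tau_A,\tau_B\in L^{1+1/d}$ have integral $1$. Write $\cE(\pi)$ for the functional minimized in (\ref{primal}), and
$$\cJ(u,v)=\int_0^1\tau_Au+\int_0^1\tau_Bv-\frac1{d+1}\int_0^1\!\!\int_0^1\big(u(s)+v(s')\big)_+^{d+1}\dd s\dd s',$$
with the convention $0\cdot\infty=0$. Call $u,v\colon(0,1)\to[-\infty,\infty)$ a pair of \emph{potentials} if $u=-\infty$ on $\{\tau_A=0\}$, $v=-\infty$ on $\{\tau_B=0\}$, and the function $(u(s)+v(s'))_+^d$ satisfies (\ref{marg}). Functions that agree almost everywhere are identified.

\begin{lemma}\label{lm:exist}
A pair of potentials exists.
\end{lemma}
\begin{proof}
Replace $\tau_A,\tau_B$ by their averages $\tau_A^k,\tau_B^k$ over $k$ equal subintervals. Minimize $\cE$ over the non-negative step functions on the $k\times k$ grid with these marginals, leaving out the null rows and columns. The product of the marginals is admissible, the constraints are linear, and the objective is convex and $C^1$. Lagrange multipliers thus provide potentials $u_k,v_k$ for $(\tau_A^k,\tau_B^k)$. They are non-increasing, because $x\mapsto\int(x+v_k)_+^d$ is strictly increasing wherever it is positive, and likewise for $u_k$.

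We have $\tau_A^k(s)\leq\tau_A^*(s):=s^{-1}\int_0^s\tau_A$, and $\tau_A^*$ is integrable by Hardy's inequality. The same holds for $B$. Choose $s_0$ with $\tau_A(2s_0)>0$. For large $k$ we have $\tau_A^k(s_0)\geq\tau_A(2s_0)$, and we shift $u_k,v_k$ in opposite directions so that $u_k(s_0)=0$. The marginal conditions give
$$s_0\,(v_k)_+^d\leq\tau_B^*,\qquad\int_0^1(v_k)_+^d\geq\tau_A(2s_0).$$
Hence $v_k(s_1)>0$ for some $s_1>0$ that does not depend on $k$. In turn, $s_1(u_k)_+^d\leq\tau_A^*$.

By Helly's theorem, a subsequence of $(u_k,v_k)$ converges pointwise to functions $u,v$ with values in $[-\infty,\infty)$. The two upper bounds allow dominated convergence, so $(u+v)_+^d$ satisfies (\ref{marg}). This function vanishes almost everywhere on the rows where $\tau_A=0$ and on the columns where $\tau_B=0$. We may therefore reset $u$ and $v$ to $-\infty$ there.
\end{proof}

\begin{lemma}\label{lm:dual}
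Let $(u,v)$ be a pair of potentials. Then $u_+,v_+\in L^{d+1}$, and $\pi=(u+v)_+^d$ is the unique minimizer in (\ref{primal}). Every other pair of potentials has the form $(u-h,v+h)$ with $h\in\R$. Moreover,
\begin{equation}\label{strong}
m=\lim_{\lambda\to\infty}\ \sup_{|u'|,|v'|\leq\lambda/2}\cJ(u',v').
\end{equation}
\end{lemma}
\begin{proof}
Choose $r$ such that $\{v>-r\}$ has measure $\delta>0$. Then $\delta(u-r)_+^d\leq\tau_A$. Hence $u_+\in L^{d+1}$ and $\tau_Au_+\in L^1$, and the same holds for $v$. Since $u_-\leq v_+$ wherever $\pi>0$,
$$\int\tau_Au_-=\iint\pi u_-\leq\iint\pi v_+=\int\tau_Bv_+<\infty.$$
So $\tau_Au$ is integrable, and so is $\tau_Bv$.

Let $\pi'\geq0$ satisfy (\ref{marg}). Then $\int\tau_Au+\int\tau_Bv=\iint(u+v)\pi'$. Young's inequality states that
$$z\pi'\leq\frac{z_+^{d+1}}{d+1}+\frac d{d+1}\,\pi'^{\,1+1/d},$$
with equality only if $\pi'=z_+^d$. It follows that $\cJ(u,v)\leq\cE(\pi')$, with equality if and only if $\pi'=\pi$. Thus $\pi$ is the unique minimizer and $\cJ(u,v)=m$.

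The same inequality gives $\cJ(u',v')\leq\cE(\pi)=m$ for all bounded $u',v'$. Conversely, clip $u$ and $v$ to $[-\lambda/2,\lambda/2]$. By dominated convergence, the resulting value of $\cJ$ tends to $\cJ(u,v)$ as $\lambda\to\infty$. This proves (\ref{strong}).

If $(\tilde u,\tilde v)$ is another pair of potentials, then $(u+v)_+=(\tilde u+\tilde v)_+$ almost everywhere. For almost all $s_1,s_2$ in $\{\tau_A>0\}$, the sets $\{v>-u(s_i)\}$ have positive measure, and one contains the other. At almost every point $s'$ of the smaller one, $u(s_i)+v(s')=\tilde u(s_i)+\tilde v(s')$ for $i=1,2$. So $u-\tilde u$ is constant on $\{\tau_A>0\}$. Likewise $v-\tilde v$ is constant on $\{\tau_B>0\}$, and the two constants add up to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cavity}]
Given potentials $(u,v)$, set
\begin{equation}\label{GH}
G(x)=\int_0^1(x+v)_+^d=\int_{-x}^\infty d(x+y)^{d-1}\,\mathrm{Leb}(v>y)\dd y,
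\end{equation}
and define $H$ from $u$ in the same way. These functions are finite, continuous, and strictly increasing wherever they are positive. Condition (\ref{marg}) reads $G(u)=\tau_A$ and $H(v)=\tau_B$. Hence $\{u>x\}=\{\tau_A>G(x)\}$ and $\{v>y\}=\{\tau_B>H(y)\}$ up to null sets, and (\ref{cavity}) follows. Moreover,
$$d\int_\R G(x)\,\PP\big(T_A>G(x)\big)\dd x=d\int_0^1\!\!\int_{-\infty}^{u(s)}G(x)\dd x\dd s=\frac d{d+1}\iint(u+v)_+^{d+1}=m.$$

Conversely, let $(G,H)$ be a non-decreasing solution of (\ref{cavity}). Put
$$u(s)=\sup\{x:G(x)<\tau_A(s)\},\qquad v(s)=\sup\{y:H(y)<\tau_B(s)\},$$
with $\sup\emptyset=-\infty$. At each continuity point $y$ of $H$ we have $\mathrm{Leb}(v>y)=\PP(T_B>H(y))$. So (\ref{GH}) holds, together with its analogue for $H$. As $G$ and $H$ are finite, $u,v<\infty$ almost everywhere. If $v$ were $-\infty$ almost everywhere, then $G$ would vanish and $u$ would be $+\infty$ on $\{\tau_A>0\}$, which is impossible. It now follows from (\ref{GH}) that $G$ is continuous, with limits $0$ and $\infty$. Therefore $G(u)=\tau_A$, and similarly $H(v)=\tau_B$. Thus $(u,v)$ is a pair of potentials, and uniqueness up to a shift follows from Lemma \ref{lm:dual}.
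\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
By Lemma \ref{lm:death}, the spanning times have mean $1$ and uniformly exponential tails. Their profiles $\tau_A^{(n)},\tau_B^{(n)}$ converge almost everywhere to $\tau_A,\tau_B$, and hence in $L^1$. The limits satisfy the assumptions of Theorem \ref{th:cavity}.

Fix $\lambda>0$, and give each edge of cost $x<\lambda$ the weight $1-x/\lambda$. This is the setting of Theorem \ref{th:finite}, with
$$c=\lambda^d,\qquad\Phi(z)=\frac{(\lambda-\lambda z)_+^{d+1}}{(d+1)\lambda},\qquad C_n(\lambda)=\lambda(n-W).$$
Substitute $u=\frac12-u'/\lambda$ and $v=\frac12-v'/\lambda$. Since the profiles have integral $1$, the quantity $\lambda(1-\cD(u,v))$ becomes $\cJ(u',v')$, computed with $\tau_A^{(n)},\tau_B^{(n)}$. Passing to the limiting profiles changes it by $o(1)$, uniformly over $|u'|,|v'|\leq\lambda/2$. Theorem \ref{th:finite} therefore gives
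$$\frac{C_n(\lambda)}{n}\ \xrightarrow[n\to\infty]{L^1}\ \sup_{|u'|,|v'|\leq\lambda/2}\cJ(u',v').$$
As $\lambda\to\infty$, the right-hand side tends to $m$ by (\ref{strong}). By Proposition \ref{pr:tail}, the left-hand side tends to $C_n/n$ in $L^1$, uniformly in $n$. Hence $C_n/n\to m$ in $L^1$.
\end{proof}

\end{document}
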